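# How One Attention Head Learns Everything It Can Recognize: A Theoretical Study on Data Mixing and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Training guarantees for transformers on formal languages are usually proved for one family of languages at a time, under a symmetric data distribution. We prove a guarantee for all tasks at once in the model of Huang, Liang and Yang (2025), which is one softmax attention head trained jointly with a linear layer. We place two start tokens in front of each input, use a small weight decay, and add six fixed strings to the data: the strings of length one and two with their "even pairs" labels. Gradient descent then learns every binary-string classification task that a single head can represent, under every data distribution and from almost every small initialization. With tiny random perturbations, it does so from zero initialization in time polynomial in the length, the inverse margin and the inverse error. The six strings force the scores of the start tokens to become very large, and these scores turn every poor stationary point that training can reach into a strict saddle. Without the six strings, the same algorithm fails on a simple regular language from every initialization in the unit ball. With Chain-of-Thought (CoT), the result shows that one head with no nonlinear feed-forward layer learns every regular language and every threshold circuit of polynomial size and weights.

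## 1 Introduction

Much is known about the formal languages that transformers can express (Strobl et al., 2024). Far less is known about the ones that gradient descent (GD) finds. Even for one attention head and a linear layer the loss is nonconvex, and analyses of joint training usually rely on a symmetry of the task that reduces the dynamics to a few scalars.

Huang, Liang and Yang (2025), referred to as HLY below, gave such an analysis for two regular languages, even pairs and parity check. They also made an unusual observation. The gradient vanished when they trained on the CoT steps of parity alone, and training succeeded once short even pairs examples were mixed in. Since each step of parity is itself an equality test, this looks like transfer between two closely related tasks.

We show that the effect is far more general. Even pairs data helps on *every* task, and it closes the gap between what the model can represent and what GD learns. Our contributions are as follows.

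First, we prove that six even pairs strings make the loss landscape benign for every data distribution. Every approximate second-order stationary point in the sublevel set explored by training is nearly as good as the best bounded-norm linear classifier whose weights may depend on the last token (Theorem 4.3). In sign, such linear classifiers include every single attention head. Hence GD learns every representable task, and perturbed GD does so in polynomial time when the margin is inverse polynomial (Corollary 4.5). Both layers share one constant step size, and the model size does not grow with the number of examples.

Second, we identify the mechanism. The six strings push the token scores at the first two positions to opposite values of size at least of order $\sqrt\lambda$, where $\lambda$ is the softmax scaling factor (Theorem 4.2). A tiny change in the attention paid to these positions then acts as a separate bias for each query, at almost no cost.

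Third, we show that the six strings cannot be dropped. Without them, and with all hyperparameters unchanged, GD converges to chance-level loss on the language "the last two letters agree" (Theorem 4.6).

Finally, we extend both CoT approaches of HLY from parity to all regular languages (Section 5).

## 2 Related Work

**Learning regular languages via transformers.** We take the model, the embedding, the even pairs regularizer and truncated CoT from HLY. We also use their observations that length-one strings raise the score of the first token, and that the first two positions play opposite roles. Kim and Suzuki (2025) and Wen et al. (2025) treat parity with CoT. Y. Huang et al. (2025) treat state tracking for two families of group actions, using attention and a nonlinear feed-forward layer, and also prove length generalization. Han and Ghoshdastidar (2026) learn the language $\Sigma^*s\Sigma^*$ by a three-phase schedule. Each of these works fixes a task family and an input distribution. Our theorem fixes neither.

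**Global convergence for attention.** Tarzanagh et al. (2023) obtain global convergence with a fixed linear layer, under a condition on the initial gradient or under overparameterization. Song et al. (2024) need a width that grows with the training set and a special initialization. Goel et al. (2026) analyze a preconditioned method for Gaussian linear regression. We know of no earlier guarantee for joint training of a single softmax head that covers all representable tasks and all distributions.

**Removing bad local minima.** Liang et al. (2018) remove bad local minima by adding a special neuron to a network. We add training examples instead. Combining first-order and second-order conditions is a standard method for factorized models (Ge et al., 2016). Our passage from the landscape to algorithms follows Lee et al. (2019) and Jin et al. (2021).

**Large activations.** Sun et al. (2024) found empirically that very large activations on a few tokens act as attention biases. Varre et al. (2026) relate such activations to a polarizing effect of gradient flow. In our setting they provably make optimization succeed.

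**Expressiveness.** Clearing the softmax denominator shows that one head computes a linear threshold function; see, for example, Viswanathan et al. (2026). Autoregressive linear predictors are known to simulate circuits (Malach, 2024; Joshi et al., 2025). We use both facts, and our contribution is the training guarantee.

## 3 Problem Formulation

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\phi$ for softmax and $J(z)=\log(1+e^{-z})$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Embedding strategy.** Strings are over $\{\mathtt a,\mathtt b\}$ and have length at most $L_{\max}\ge3$. Let $d=2L_{\max}$. The letter $w$ at position $\ell$ is embedded as $E_\ell^w\in\mathbb R^d$, where $E_\ell^{\mathtt a}=e_{2\ell-1}$ and $E_\ell^{\mathtt b}=e_{2\ell}$. We call these vectors tokens.

**One-layer transformer.** For $X=[x_1,\dots,x_L]$ and $\theta=(u,W)\in\mathbb R^d\times\mathbb R^{d\times d}$, let

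$$\mathtt T_\theta(X)=\sum_{\ell=1}^L\langle u,x_\ell\rangle\,\big[\phi(X^\top Wx_L/\lambda)\big]_\ell .$$

The prediction is the sign of $\mathtt T_\theta(X)$. We call $x_L$ the query and $\langle u,x_\ell\rangle$ a token score.

**Tasks.** A *task* is any probability distribution $\mathcal D$ on pairs $(X,y)$, where $y\in\{\pm1\}$ and $X$ consists of the start tokens $\mathtt{aa}$ followed by a nonempty word. It may be a population or a finite training set, and its labels may be noisy. For $B\in\mathbb R^{d\times d}$, define

$$\mathtt H_B(X)=\sum_{\ell=1}^Lx_\ell^\top Bx_L .$$

This is a linear classifier with one weight vector for each query. The task has *margin* $\gamma$ if some $B$ with $\|B\|=1$ satisfies $y\,\mathtt H_B(X)\ge\gamma$ on the support of $\mathcal D$.

**Proposition 3.1.** *Suppose that, for some real functions $\omega$ and $v$, every label in the support of $\mathcal D$ is the sign of*

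$$\frac{\sum_\ell e^{\omega(x_\ell,x_L)}\,v(x_\ell,x_L)}{\sum_\ell e^{\omega(x_\ell,x_L)}} .$$

*Then $\mathcal D$ has positive margin.*

Indeed, the denominator is positive, the numerator is $\mathtt H_B(X)$ for $x^\top Bx'=e^{\omega(x,x')}v(x,x')$, and the support is finite. The proposition covers every single head with a linear readout, whatever its embedding, positional encoding, temperature, skip connection or output bias. The same argument applies if the head ignores the start tokens.

**Learning objective.** Give the label $y^e=1$ to $\mathtt a,\mathtt b,\mathtt{aa},\mathtt{bb}$ and $y^e=-1$ to $\mathtt{ab},\mathtt{ba}$. No start tokens are added to these six strings. Let

$$\mathcal L_{\mathcal D}(\theta)=\mathbb E_{\mathcal D}\,J\big(y\,\mathtt T_\theta(X)\big),\qquad 
\mathcal L_{Reg}(\theta)=\sum_{L=1}^2\frac1{2^L}\sum_{X\in\{\mathtt a,\mathtt b\}^L}J\big(y^e\,\mathtt T_\theta(X)\big).$$

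The second loss is the regularizer of HLY restricted to lengths one and two. We minimize

$$F(\theta)=\mathcal L_{\mathcal D}(\theta)+\mathcal L_{Reg}(\theta)+\frac\kappa2\|\theta\|^2 .$$

Throughout the paper, the weight decay $\kappa$ and the scaling factor $\lambda$ satisfy

$$K:=\kappa\lambda^2\ge K_0,\qquad \lambda\ge K^3L_{\max},\tag{1}$$

where $K_0$ is a sufficiently large absolute constant.

**Algorithms.** *GD* is the iteration $\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t)$, where $\eta$ is a sufficiently small absolute constant. *Perturbed GD* starts at $\theta_0=0$ and runs GD in blocks of $\lceil\lambda^3\rceil$ steps. At the start of each block it adds to $\theta$ an independent uniform vector from the ball of radius $\lambda^{-12}$.

## 4 General Recognition Problem

**Key challenges.** All queries share the token scores $u$, and attention can use a token only to the extent that its score differs from the current output. Raising the scores at one position shifts the output on every string that reaches that position. When the data contains many lengths, these shifts hold the scores in place, and training can stall. An arbitrary task also offers no symmetry with which to follow the trajectory. We therefore classify all the points at which training can stop.

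**Definition 4.1.** A point $\theta$ is *stationary* if $F(\theta)\le3$ and $\|\nabla F(\theta)\|\le\lambda^{-4}$. It is *stable* if in addition $\nabla^2F(\theta)\succeq-\kappa I$.

Since $F(0)=3\log2<3$, every local minimum that is no worse than the origin is stable.

### 4.1 Large Token Scores at the First Two Positions

**Theorem 4.2.** *For every task, every stationary point satisfies $\mathcal L_{Reg}(\theta)\le CK/\lambda$ and*

$$\langle u,E_1^w\rangle\ge c\sqrt\lambda,\qquad \langle u,E_2^w\rangle\le-c\sqrt\lambda,\qquad \forall w\in\{\mathtt a,\mathtt b\}.$$

The three parts of the data have different roles. **(a)** The length-one strings open a gap between the scores at positions one and two. **(b)** The length-two strings widen it. Their labels form an exclusive-or, which nearly uniform attention can compute only with large scores. **(c)** The task cannot close the gap once it is open. Both start tokens occur in every task string, and as a result the force of the task on the gap is, up to a negligible error, a positive multiple of a sum of squares.

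### 4.2 Benign Landscape and Global Convergence

The next theorem is our main result.

**Theorem 4.3 (Stable points fit the task).** *For every task $\mathcal D$, every stable point $\theta$ and every $B\in\mathbb R^{d\times d}$,*

$$\mathcal L_{\mathcal D}(\theta)\le\mathbb E_{\mathcal D}\,J\big(y\,\mathtt H_B(X)\big)+\frac{C\big(1+L_{\max}^{3/2}\|B\|\big)}{K^{1/4}} .$$

To see why, suppose that for some query the prediction errors are still correlated with the letter at position $\ell$. We make three changes together. **(a)** Raise both token scores at position $\ell$. **(b)** Cancel the resulting shift, for each query separately, by moving attention from the first start token to the second. By Theorem 4.2, this changes the logits by only $O(\lambda^{-1/2})$. **(c)** Tilt the attention at position $\ell$ along the correlation. Steps (a) and (c) together lower the loss at second order, while step (b) makes (a) nearly free. So the point is a strict saddle.

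**Theorem 4.4 (Convergence).** *For every task, the following hold.*

1. *For Lebesgue-almost every $\theta_0$ with $\|\theta_0\|\le1/2$, GD converges to a stable point.*
2. *With probability at least $1-e^{-\lambda}$, perturbed GD visits a stable point within $C\lambda^{13}$ steps.*

**Corollary 4.5 (Representable tasks are learned).** *Let $\epsilon\in(0,1)$ and let $\mathcal D$ have margin $\gamma>0$. For a sufficiently large absolute constant $C_0$, choose*

$$K=C_0\left(\frac{L_{\max}^{3/2}\log(2/\epsilon)}{\gamma\epsilon}\right)^4,\qquad\lambda=K^3L_{\max},\qquad\kappa=K/\lambda^2 .$$

*Then GD converges to a point with $\mathcal L_{\mathcal D}\le\epsilon$ from almost every $\theta_0$ with $\|\theta_0\|\le1/2$. With probability at least $1-e^{-\lambda}$, perturbed GD reaches such a point in $\mathrm{poly}(L_{\max},1/\gamma,1/\epsilon)$ steps.*

By Proposition 3.1, the corollary applies to every task that one head can represent. We take the output of perturbed GD to be the iterate with the smallest $\mathcal L_{\mathcal D}$.

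The corollary also gives learning from samples. On $N$ independent examples, any $\epsilon<(\log2)/N$ forces zero training error. The learned classifier is a halfspace in $d^2$ features. The VC bound for consistent hypotheses (Blumer et al., 1989) therefore gives test error $O\big((d^2\log N+\log(1/\delta))/N\big)$ with probability $1-\delta$.

The result does not come from linearizing at initialization. The linearization at $\theta=0$ does not depend on $W$ and cannot fit even the six strings.

### 4.3 Failure without Data Mixing

Let $\mathcal D_{last}$ be uniform on all strings that begin with $\mathtt{aa}$ and have length between $4$ and $L_{\max}$. The label is $1$ exactly when the last two letters agree. This task has margin $1/(2\sqrt{L_{\max}})$, as witnessed by weights $\pm1$ on the pairs $(E_{L-1}^w,E_L^{w'})$.

**Theorem 4.6.** *Assume (1) and $\lambda\le2^{L_{\max}}$. Take $\mathcal D=\mathcal D_{last}$ and remove $\mathcal L_{Reg}$ from $F$. Then GD converges to $\theta=0$ from every $\theta_0$ with $\|\theta_0\|\le1$, so its task loss tends to $\log2$. Perturbed GD satisfies $\|\theta_t\|\le2\lambda^{-12}$ for all $t$.*

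For fixed $\epsilon$ and large $L_{\max}$, the parameters of Corollary 4.5 satisfy $\lambda\le2^{L_{\max}}$. The same model, algorithm and hyperparameters then reach loss $\epsilon$ with the six strings and end at chance-level loss without them.

## 5 Regular Language Recognition Problem

Identify $\mathtt a$ with $1$ and $\mathtt b$ with $-1$. A *threshold circuit* with inputs $v_1,\dots,v_{L_0}$ and $m$ gates computes

$$v_k=\operatorname{sign}\Big(b_k+\sum_{j<k}b_{kj}v_j\Big),\qquad L_0<k\le L_0+m .$$

The coefficients are integers of absolute value at most $M$, and the argument of the sign is never zero.

Given a distribution $P$ on inputs, the *teacher forcing task* draws an input from $P$ and a uniform gate $k$, and gives the string $\mathtt{aa}\,v_1\cdots v_{k-1}$ the label $v_k$. At inference, the transformer starts from $\mathtt{aa}\,v_1\cdots v_{L_0}$ and appends its own prediction $m$ times.

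**Theorem 5.1.** *Fix a threshold circuit, an input distribution $P$ and $\epsilon\in(0,1)$. Run perturbed GD on the teacher forcing task for $\mathrm{poly}(L_0,m,M,1/\epsilon)$ steps, with hyperparameters that depend only on $L_0,m,M,\epsilon$. With probability at least $1-e^{-\lambda}$, the trained transformer generates all $m$ gate values correctly on a set of inputs of $P$-probability at least $1-\epsilon$.*

Now fix a deterministic automaton with $k$ states over $\{\mathtt a,\mathtt b\}$. One transition is a circuit whose inputs are a one-hot code of the state and one letter. It has one AND gate for each pair of a state and a letter, one OR gate for each next state, and one OR gate for acceptance. We call this circuit, with its $3k+1$ gates, the *transition circuit*.

### 5.1 Approach 1: Truncated CoT

Train on the transition circuit, with $P$ uniform on its $2k$ valid inputs. At inference, start from the code of the initial state and repeat the following for each input letter.

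1. Form the context from $\mathtt{aa}$, the current state code and the letter.
2. Generate $3k+1$ tokens.
3. Keep only the generated code of the next state.

The last token generated is the answer.

**Corollary 5.2.** *With probability at least $1-e^{-\lambda}$, after $\mathrm{poly}(k)$ steps of perturbed GD this procedure agrees with the automaton on every nonempty word, of any length.*

### 5.2 Approach 2: Full CoT under Teacher Forcing

Here no token is discarded. The transformer receives the whole word and writes out the whole computation. The training circuit consists of $k$ constant gates for the initial state, followed by $L_0$ copies of the transition circuit.

**Corollary 5.3.** *For every distribution on words of length $L_0$, with probability at least $1-e^{-\lambda}$, perturbed GD finds in $\mathrm{poly}(k,L_0,1/\epsilon)$ steps a transformer that decides membership with error at most $\epsilon$, using $O(kL_0)$ CoT tokens.*

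## 6 Conclusion

Six even pairs strings are enough for gradient descent to train one softmax head on any task that such a head can represent. They create two large token scores, which supply the biases needed to leave every poor stationary point. With CoT, the guarantee covers all regular languages.

The result has limits. Our setting adds start tokens, weight decay and some randomness to that of HLY, and Theorem 4.6 concerns the same range of weight decay. The exponents and constants are large, and we have not optimized them. The running time is polynomial in the inverse margin, which is exponential in the length for some representable tasks. We leave open whether weight decay can be removed and whether the result extends to vector-valued outputs.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16(2).
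- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36(4).
- Ge, R., Lee, J. D., and Ma, T. (2016). Matrix completion has no spurious local minimum. *NeurIPS*.
- Goel, G., Soltanolkotabi, M., and Bartlett, P. (2026). Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514.
- Han, Y., and Ghoshdastidar, D. (2026). Training dynamics of transformers on unbounded inputs: Attention learning can lag output layer learning. arXiv:2610.20337.
- Huang, R., Liang, Y., and Yang, J. (2025). How transformers learn regular language recognition: A theoretical study on training dynamics and implicit bias. *ICML*. arXiv:2505.00926.
- Huang, Y., Wen, Z., Singh, A., Chi, Y., and Chen, Y. (2025). Transformers provably learn chain-of-thought reasoning with length generalization. *NeurIPS*. arXiv:2511.07378.
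- Jin, C., Netrapalli, P., Ge, R., Kakade, S., and Jordan, M. (2021). On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *J. ACM* 68(2).
- Joshi, N., et al. (2025). A theory of learning with autoregressive chain of thought. *COLT*.
- Kim, J., and Suzuki, T. (2025). Transformers provably solve parity efficiently with chain of thought. *ICLR*.
- Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- Liang, S., Sun, R., Lee, J. D., and Srikant, R. (2018). Adding one neuron can eliminate all bad local minima. *NeurIPS*.
- Malach, E. (2024). Auto-regressive next-token predictors are universal learners. *ICML*.
- Song, B., Han, B., Zhang, S., Ding, J., and Hong, M. (2024). Unraveling the gradient descent dynamics of transformers. arXiv:2411.07538.
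- Strobl, L., Merrill, W., Weiss, G., Chiang, D., and Angluin, D. (2024). What formal languages can transformers express? A survey. *TACL* 12.
- Sun, M., Chen, X., Kolter, J. Z., and Liu, Z. (2024). Massive activations in large language models. *COLM*.
- Tarzanagh, D. A., Li, Y., Thrampoulidis, C., and Oymak, S. (2023). Transformers as support vector machines. arXiv:2308.16898.
- Varre, A., Rofin, M., and Flammarion, N. (2026). Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
- Viswanathan, K., Dimitrov, P., Rocca, S., and Sirikonda, S. (2026). Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341.
- Wen, K., Zhang, H., Lin, H., and Zhang, J. (2025). From sparse dependence to sparse attention: Unveiling how chain-of-thought enhances transformer sample efficiency. *ICLR*.

## A Auxiliary Lemmas and Equations

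No constant $c$ or $C$ depends on $K_0$, which is chosen last. We often use the consequences $\lambda\ge K_0^3$ and $\lambda^{-2}\le\kappa\le K^{-5}$ of (1).

### A.1 Gradients Calculation

Identify tokens with indices in $[d]$. Let $n$ range over the labelled strings in the support of $\mathcal D$ and the six added strings. Let $\mu_n$ be the weight of $n$ in the loss, so that $\sum_n\mu_n=3$. Write $L_n$ for its length, $q_n$ for its query, and $i\in n$ if it contains token $i$. Put

$$A=W/\lambda,\quad a_{iq}=e^{A_{iq}},\quad Z_n=\sum_{i\in n}a_{iq_n},\quad\varphi_{ni}=\frac{a_{iq_n}}{Z_n},\quad f_n=\sum_{i\in n}\varphi_{ni}u_i .$$

The penalty equals $\frac\kappa2\|u\|^2+\frac K2\|A\|^2$. Define

$$r_n=\frac{\mu_ny_n}{1+e^{y_nf_n}},\qquad h_n=\mu_nJ''(y_nf_n),$$

$$S_{iq}=\sum_{n\ni i,\;q_n=q}\frac{r_n}{Z_n},\qquad Y_{iq}=\sum_{n\ni i,\;q_n=q}\frac{r_nf_n}{Z_n},\qquad\Gamma_{iq}=a_{iq}(u_iS_{iq}-Y_{iq}).$$

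Direct differentiation gives

$$\frac{\partial F}{\partial u_i}=\kappa u_i-\sum_{n\ni i}r_n\varphi_{ni}=\kappa u_i-\sum_qa_{iq}S_{iq},\qquad\lambda\frac{\partial F}{\partial W_{iq}}=KA_{iq}-\Gamma_{iq}.\tag{2}$$

Consider the line $(u+tg,A+tG)$, and let $\bar G_n=\sum_{i\in n}\varphi_{ni}G_{iq_n}$. Differentiating $f_nZ_n=\sum_{i\in n}u_ia_{iq_n}$ at $t=0$ gives

$$f_n'=\sum_{i\in n}\varphi_{ni}\big(g_i+(u_i-f_n)G_{iq_n}\big),\tag{3}$$

$$f_n''=\sum_{i\in n}\varphi_{ni}\big(2g_iG_{iq_n}+(u_i-f_n)G_{iq_n}^2\big)-2f_n'\bar G_n.\tag{4}$$

### A.2 Optimality Conditions and Smoothness

**Lemma A.1.** *At a stationary point, the following hold.*

*(a) We have $\|u\|\le\lambda$, $\|A\|\le\sqrt{6/K}$, $a_{iq}\in[\frac12,2]$ and $\|KA-\Gamma\|\le\lambda^{-3}$. Also,*

$$\sum_n\big(|r_n|+|r_nf_n|+h_n+h_nf_n^2\big)\le C .$$

*(b) There is a matrix $\varepsilon$ with $\|\varepsilon\|\le2\lambda^{-3}$ such that*

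$$KA_{iq}e^{-A_{iq}}=u_iS_{iq}-Y_{iq}+\varepsilon_{iq}.\tag{5}$$

*For all tokens $i,j,q$ there is $\vartheta\in[\frac12,2]$ such that*

$$a_{iq}-a_{jq}=\frac\vartheta K\big(u_iS_{iq}-u_jS_{jq}-Y_{iq}+Y_{jq}+\varepsilon_{iq}-\varepsilon_{jq}\big).\tag{6}$$

*(c) If the point is stable, then for all $g$ and $G$,*

$$2\sum_{i,q}g_iG_{iq}a_{iq}S_{iq}\le\sum_nh_nf_n'^2+2\sum_n|r_nf_n'\bar G_n|+2\kappa\|g\|^2+3K\|G\|^2.\tag{7}$$

*Proof.* (a) The first four bounds follow from $F\le3$, the gradient bound and (2). The last follows from $|z|/(1+e^z)\le1+J(z)$ and $J''(z)\le e^{-|z|}$.

(b) Dividing $KA_{iq}-\Gamma_{iq}$ by $a_{iq}$ gives (5). By Cauchy's mean value theorem,

$$e^z-e^{z'}=\frac{e^{2\xi}}{1-\xi}\big(ze^{-z}-z'e^{-z'}\big)$$

for some $\xi$ between $z$ and $z'$, whenever $z,z'<1$. The factor lies in $[\frac12,2]$ when $|\xi|\le\sqrt{6/K}$. This gives (6).

(c) The second derivative of $F$ along the line is

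$$\sum_nh_nf_n'^2-\sum_nr_nf_n''+\kappa\|g\|^2+K\|G\|^2 .$$

By stability it is at least $-\kappa\|g\|^2-K\|G\|^2$. By (4),

$$\sum_nr_nf_n''=2\sum_{i,q}g_iG_{iq}a_{iq}S_{iq}+\sum_{i,q}\Gamma_{iq}G_{iq}^2-2\sum_nr_nf_n'\bar G_n .$$

Part (a) gives $|\Gamma_{iq}|\le K$, and (7) follows. ∎

**Lemma A.2.** *There are an absolute constant $\Lambda\ge1$ and a smooth function $\tilde F$ with the following properties. Its second and third derivatives have operator norm at most $\Lambda$ everywhere. On the ball $\|\theta\|\le\lambda/2$, we have $\tilde F=F$ and $\|\nabla F\|\le\Lambda$. The sets $\{F\le3\}$ and $\{\tilde F\le3\}$ coincide and lie in the ball $\|\theta\|\le\lambda/4$.*

*Proof.* The first three derivatives of softmax, as multilinear maps from $\ell_\infty$ to $\ell_1$, are bounded by an absolute constant. The output $f_n$ is linear in $u$, and each derivative in $W$ contributes a factor $1/\lambda$. So on $\|u\|\le\lambda$, the derivatives of $f_n$ of orders one to three are bounded by $C$. The same holds for $\mathcal L=\mathcal L_{\mathcal D}+\mathcal L_{Reg}$, and $0\le\mathcal L\le C\lambda$ there.

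Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. Set

$$\tilde F=\chi(\|u\|^2/\lambda^2)\,\mathcal L+\tfrac\kappa2\|\theta\|^2 .$$

The $k$-th derivative of the cutoff is $O(\lambda^{-k})$ and $\kappa\lambda\le1$, so the product rule gives the derivative bounds. Each of $F\le3$ and $\tilde F\le3$ implies $\|\theta\|\le\lambda\sqrt{6/K}\le\lambda/4$. ∎

We require $\eta\le1/(2\Lambda)$. The descent lemma for $\tilde F$ then shows that a GD step from a point with $F(\theta_t)\le3$ satisfies

$$F(\theta_{t+1})\le F(\theta_t)-\tfrac\eta2\|\nabla F(\theta_t)\|^2.\tag{8}$$

## B Proofs of General Recognition Problem

Let $\alpha=E_1^{\mathtt a}$ and $\beta=E_2^{\mathtt a}$ be the start tokens, and put $\Delta=u_\alpha-u_\beta$. Let $\mathcal Q_\ell$ be the set of tokens at positions $\ge\ell$. For $q\in\mathcal Q_3$, define

$$\rho_q=\sum_{n:\,q_n=q}r_n/Z_n .$$

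Only task strings have queries in $\mathcal Q_3$. Each of them contains both start tokens and has $Z_n\ge1$. Hence

$$S_{\alpha q}=S_{\beta q}=\rho_q,\qquad Y_{\alpha q}=Y_{\beta q}\quad(q\in\mathcal Q_3),\qquad\sum_q|\rho_q|\le1.\tag{9}$$

### B.1 The First Two Positions

**Lemma B.1 (Extended version of Theorem 4.2).** *At a stationary point, the conclusions of Theorem 4.2 hold. Moreover, $\|\rho\|\le3K/\lambda$, and $|r_n|\le CK/\lambda$ for each of the six added strings.*

*Proof.* Let $I_2$ be the set of four length-two strings. For $n\in I_2$ with first token $i$ and second token $j$, put

$$m_n=\tfrac12(u_i+u_j),\qquad\Delta_n=u_i-u_j,\qquad z_n=A_{ij}-A_{jj}.$$

Then $|z_n|\le CK^{-1/2}$ and $\varphi_{ni}-\varphi_{nj}=\tanh(z_n/2)$. Also,

$$f_n=m_n+\tfrac12\Delta_n\tanh(z_n/2),\qquad\sum_{n\in I_2}y_nm_n=0.\tag{10}$$

Let $s$ be the average of the four numbers $\Delta_n$. Note that $\Delta=\Delta_{\mathtt{aa}}$.

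**We first show that $s$ controls all four token scores.** Since $\mu_n=\frac14$, $F\le3$ and $J(z)\ge-z$, we have $y_nf_n\ge-12$ on $I_2$. The first identity in (10) gives a lower bound on each $y_nm_n$. These four numbers sum to zero, so

$$\max_n|m_n|\le C\big(1+K^{-1/2}\max_n|\Delta_n|\big).$$

The difference of the two scores at either position is twice a difference of two $m_n$. Thus $\max_n|\Delta_n-s|\le C\max_n|m_n|$. For large $K_0$, the two bounds combine to give

$$|m_n|+|\Delta_n-s|\le C_1\big(1+K^{-1/2}|s|\big)\qquad(n\in I_2),\tag{11}$$

with an absolute constant $C_1\ge1$. Put $s_0=200C_1$ and require $K_0\ge s_0^2$. If $|s|>s_0$, the right side of (11) is at most $|s|/100$.

Now pair $\nabla_uF$ with $E_1^{\mathtt a}+E_1^{\mathtt b}-E_2^{\mathtt a}-E_2^{\mathtt b}$, the separating vector used by HLY. By (2),

$$|\Phi_1+\Phi_2+\Phi_3-2\kappa s|\le2\lambda^{-4},\tag{12}$$

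where

$$\Phi_1=r_{\mathtt a}+r_{\mathtt b}>0,\qquad\Phi_2=\sum_{n\in I_2}r_n\tanh(z_n/2),\qquad\Phi_3=\sum_{q\in\mathcal Q_3}(a_{\alpha q}-a_{\beta q})\rho_q .$$

**Next, we show that $s>s_0$.** If $|s|\le s_0$, then (11) bounds the four scores by an absolute constant, so $\Phi_1\ge c$. But $|\Phi_2|+|\Phi_3|+2\kappa|s|\le CK^{-1/2}$, which contradicts (12).

If $s<-s_0$, then $u_\alpha=m_{\mathtt{aa}}+\Delta/2\le-0.49|s|\le-98$. The string $\mathtt a$ alone then contributes more than $3$ to $F$, which is impossible.

So $s>s_0$. In particular, $\Delta_n\in[0.99s,1.01s]$. The scores at position one are at least $0.49s$, and those at position two are at most $-0.49s$.

**Next, we bound $\Phi_2$ and $\Phi_3$ below by sums of squares.** By (6) and (9),

$$a_{\alpha q}-a_{\beta q}=\frac{\vartheta_q}K\big(\Delta\rho_q+\varepsilon_{\alpha q}-\varepsilon_{\beta q}\big),\qquad\vartheta_q\in[\tfrac12,2].$$

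Therefore

$$\Phi_3\ge\frac{s\|\rho\|^2}{3K}-C\lambda^{-3}.\tag{13}$$

For $n\in I_2$ with tokens $i,j$, put $\zeta_n=r_n\varphi_{ni}\varphi_{nj}\Delta_n$, so that $\|\zeta\|\le s$. Let $n'$ be $n$ with its first letter flipped. Only $n$ and $n'$ have query $j$. Hence $\Gamma_{ij}=\zeta_n$ and $\Gamma_{jj}=-\zeta_n-\zeta_{n'}$. By Lemma A.1(a),

$$\|Kz-\mathsf M\zeta\|\le C\lambda^{-3},\qquad(\mathsf M\zeta)_n=2\zeta_n+\zeta_{n'}.\tag{14}$$

The matrix $\mathsf M$ is symmetric with eigenvalues $1$ and $3$. Since $(\varphi_{ni}-\varphi_{nj})/(\varphi_{ni}\varphi_{nj})=2\sinh z_n$,

$$r_n\tanh(z_n/2)=\frac{2\zeta_n\sinh z_n}{\Delta_n}=\frac2s\,\zeta_nz_n(1+\delta_n),\qquad|\delta_n|\le0.1 .$$

It follows that

$$\Phi_2\ge\frac2{sK}\big(\|\zeta\|^2-0.3\|\zeta\|^2-C\lambda^{-3}\|\zeta\|\big)\ge\frac{\|\zeta\|^2}{sK}-C\lambda^{-3}.\tag{15}$$

**Finally, we compare these terms with the weight decay.** Insert (13) and (15) into (12). Since $\kappa s\ge\lambda^{-2}$,

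$$\frac{\|\zeta\|^2}{sK}+\frac{s\|\rho\|^2}{3K}\le3\kappa s=\frac{3Ks}{\lambda^2}.$$

Thus $\|\rho\|\le3K/\lambda$ and $\|\zeta\|\le2Ks/\lambda$. The second bound gives $|r_n|\le CK/\lambda$ on $I_2$, and hence $y_nf_n\ge1$ there. By (14), it also gives $\|z\|\le Cs/\lambda$. Now (10) yields

$$4\le\sum_{n\in I_2}y_nf_n=\tfrac12\sum_{n\in I_2}y_n\Delta_n\tanh(z_n/2)\le Cs^2/\lambda .$$

So $s\ge c\sqrt\lambda$, which proves the bounds on the scores. The length-one strings therefore have $|r_n|\le e^{-c\sqrt\lambda}\le C/\lambda$. Since $J(z)\le2/(1+e^z)$ for $z\ge0$, we obtain $\mathcal L_{Reg}\le CK/\lambda$. ∎

### B.2 The Remaining Positions

**Lemma B.2.** *At a stable point, every token $i$ satisfies $\sum_{q\in\mathcal Q_3}S_{iq}^2\le CK^{-1/2}$.*

*Proof.* For tokens at positions one and two, the row is either $\rho$ or zero, and Lemma B.1 applies.

Fix $\ell\ge3$, and let $i=E_\ell^{\mathtt a}$ and $j=E_\ell^{\mathtt b}$. Their rows of $S$ vanish outside $\mathcal Q_\ell$. In this proof, the rows $S_i,S_j,Y_i,Y_j,\varepsilon_i,\varepsilon_j$ and the vector $\rho$ are restricted to $\mathcal Q_\ell$. A string of length at least $\ell$ contains exactly one of $i$ and $j$, so

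$$S_i+S_j=\rho .$$

Since $\|\rho\|\le K^{-2}$, it suffices to bound $\sigma=\|S_i\|$. We have $\sigma\le1$, and we may assume $\sigma\ge K^{-1/4}$. Then $\|S_j\|\ge\sigma/2$. Lemma A.1(a) gives $\|Y_i\|+\|Y_j\|\le C$, so (5) gives

$$\sigma(|u_i|+|u_j|)\le C\sqrt K,\qquad\text{and hence}\qquad|u_i|+|u_j|\le CK^{3/4}.\tag{16}$$

**We first show that attention barely distinguishes the two letters.** Put $D_q=a_{iq}-a_{jq}$ and $b=u_i+u_j$. By (6),

$$D_q=\frac{\vartheta_q}K(bS_{iq}+\xi_q),\qquad\xi=-u_j\rho-Y_i+Y_j+\varepsilon_i-\varepsilon_j,\qquad\|\xi\|\le C,\tag{17}$$

with $\vartheta_q\in[\frac12,2]$. Add the equations for $u_i$ and $u_j$ in (2), and use $S_j=\rho-S_i$. This gives

$$|\langle D,S_i\rangle|\le\kappa|b|+\Big|\sum_{q\in\mathcal Q_\ell}a_{jq}\rho_q\Big|+2\lambda^{-4}\le CK^{-2}.$$

Here we used (16) and $2\sqrt d\,\|\rho\|\le C\sqrt{L_{\max}}\,K/\lambda\le CK^{-2}$. Substituting (17) gives

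$$\tfrac12|b|\sigma^2\le C\sigma+C/K .$$

As $\sigma\ge K^{-1/4}$, we get $|b|\sigma\le C$. By (17),

$$\|D\|\le C/K.\tag{18}$$

**Next, we apply the second-order condition.** Let $g=E_\ell^{\mathtt a}+E_\ell^{\mathtt b}$. For $q\in\mathcal Q_\ell$, let

$$G_{iq}=K^{-3/2}S_{iq},\qquad G_{\alpha q}=-\frac{a_{jq}}{a_{\alpha q}\Delta},\qquad G_{\beta q}=\frac{a_{jq}}{a_{\beta q}\Delta}.$$

All other entries of $G$ are zero.

Strings shorter than $\ell$ have $f_n'=\bar G_n=0$. For a string with query $q\in\mathcal Q_\ell$, the two start tokens together contribute $0$ to $\bar G_n$ and $-a_{jq}/Z_n$ to (3). If the string contains $j$, then again $f_n'=\bar G_n=0$. If it contains $i$, then

$$f_n'=\frac{D_q+a_{iq}G_{iq}(u_i-f_n)}{Z_n},\qquad|\bar G_n|\le K^{-3/2}.$$

By (16), $|G_{iq}u_i|\le C/K$. With (18), this gives $|f_n'|\le C(1+|f_n|)/K$ for every $n$. By Lemma A.1(a), the first two terms on the right of (7) are at most $CK^{-2}$.

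Lemma B.1 gives $\Delta\ge c\sqrt\lambda$. So by (1), the other two terms satisfy

$$2\kappa\|g\|^2+3K\|G\|^2\le4\kappa+3K^{-2}\sigma^2+\frac{CKL_{\max}}\lambda\le CK^{-2}.$$

The left side of (7) equals $2K^{-3/2}\sum_qa_{iq}S_{iq}^2$, which is at least $K^{-3/2}\sigma^2$. Therefore $\sigma^2\le CK^{-1/2}$. ∎

*Proof of Theorem 4.3.* Write $\mathtt H_n$ for the value of $\mathtt H_B$ on string $n$, and $\sum_{task}$ for a sum over the support of $\mathcal D$. Convexity of $J$ gives

$$\mathcal L_{\mathcal D}(\theta)-\mathbb E_{\mathcal D}\,J(y\,\mathtt H_B)\le\sum_{task}r_n\mathtt H_n-\sum_{task}r_nf_n .$$

Let $L_q$ be the position of token $q$. The first sum equals

$$\sum_i\sum_{q\in\mathcal Q_3}L_qB_{iq}S_{iq}+\sum_{task}r_n\mathtt H_n\Big(1-\frac{L_n}{Z_n}\Big).$$

By Cauchy–Schwarz and Lemma B.2, the first part is at most $CL_{\max}^{3/2}\|B\|K^{-1/4}$. The second part obeys the same bound, because $|\mathtt H_n|\le\sqrt{L_{\max}}\|B\|$ and $|1-L_n/Z_n|\le CK^{-1/2}$.

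For the other sum, (2) gives $\langle u,\nabla_uF\rangle=\kappa\|u\|^2-\sum_nr_nf_n$. Writing $\sum_{Reg}$ for a sum over the six strings, we get

$$-\sum_{task}r_nf_n\le\sum_{Reg}r_nf_n+\lambda^{-3}.$$

The inequality $z\le\sqrt{1+e^z}$ implies $r_nf_n\le\sqrt{\mu_n|r_n|}$. By Lemma B.1, the right side above is at most $C\sqrt{K/\lambda}\le C/K$. ∎

### B.3 Convergence

*Proof of Theorem 4.4, part 1.* We use two published results.

- A bounded GD sequence for a real-analytic function that satisfies (8) converges to a single point (Absil et al., 2005).
- For a $C^2$ function with $\Lambda$-Lipschitz gradient and $\eta<1/\Lambda$, the initial points from which GD converges to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019).

If $\|\theta_0\|\le\frac12$, then $F(\theta_0)\le3J(-\frac12)+\kappa/8<3$. By (8), the iterates stay in the bounded set $\{F\le3\}$. Since $F$ is analytic, they converge to a critical point in that set. They are also the GD iterates of $\tilde F$. The second result, applied to $\tilde F$, shows that the Hessian at the limit is positive semidefinite for almost every $\theta_0$. ∎

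*Proof of Theorem 4.4, part 2.* We use the coupling argument of Jin et al. (2021). Put

$$t_1=\lceil\lambda^3\rceil,\qquad\varrho=\lambda^{-12},\qquad\omega=\lambda^{-10},\qquad N=\lceil24/\omega\rceil .$$

The number of parameters is $p=d+d^2\le\lambda^2$. Each perturbation raises $F$ by at most $\Lambda\varrho$. So during the first $N$ blocks, $F\le3\log2+N\Lambda\varrho\le3$, and the GD steps lower $F$ by at most $3$ in total.

**We show that if a block starts at a point $\theta$ that is not stable, then its GD steps lower $F$ by more than $\omega$ with probability at least $1/2$.**

If $\|\nabla F(\theta)\|>\lambda^{-4}$, the gradient after the perturbation has norm at least $\lambda^{-4}/2$. By (8), the first step already suffices.

Otherwise $H=\nabla^2F(\theta)$ has smallest eigenvalue $-\nu<-\kappa$, with a unit eigenvector $e$. Call a perturbation *stuck* if the $t_1$ steps after it lower $F$ by at most $\omega$. By (8) and Cauchy–Schwarz, a stuck run stays within distance

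$$R=\varrho+\sqrt{2\eta t_1\omega}\le C\lambda^{-7/2}$$

of $\theta$.

Suppose two stuck perturbations differ by $xe$ with $|x|\ge\varrho/p$. At each step, the difference of their runs is multiplied by $I-\eta H_t$, where $H_t$ is an average of Hessians in this ball. Thus $\|H_t-H\|_{op}\le\Lambda R$. Let $b=1+\eta\nu=\|I-\eta H\|_{op}$. Expanding the product shows that the final difference is within

$$|x|\big((b+\eta\Lambda R)^{t_1}-b^{t_1}\big)\le|x|\,b^{t_1}\big(e^{t_1R}-1\big)\le\tfrac12|x|\,b^{t_1}$$

of $b^{t_1}xe$. Its norm is therefore at least $\frac12\lambda^{-14}e^{\eta\lambda/2}>2R$, a contradiction.

So every line parallel to $e$ meets the stuck set in a set of diameter at most $\varrho/p$. Let $V$ be the $(p-1)$-dimensional volume of a central section of the perturbation ball. The stuck set has volume at most $\varrho V/p$. The ball contains a double cone of volume $2\varrho V/p$. This proves the claim.

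Call a block *successful* if it starts at a stable point or its GD steps lower $F$ by more than $\omega$. Given the past, each block is successful with probability at least $1/2$. By the Azuma–Hoeffding inequality, more than $N/8\ge3/\omega$ blocks are successful, except with probability $e^{-N/4}\le e^{-\lambda}$. At most $3/\omega$ blocks can lower $F$ by more than $\omega$. So some block starts at a stable point, within $Nt_1\le C\lambda^{13}$ steps. ∎

*Proof of Corollary 4.5.* Scale the matrix in the definition of margin by $\log(2/\epsilon)/\gamma$. Its logistic loss is then at most $\epsilon/2$. Every margin satisfies $\gamma\le\sqrt{L_{\max}}$. So for large $C_0$, condition (1) holds and the error term of Theorem 4.3 is at most $\epsilon/2$. Now apply Theorem 4.4. ∎

### B.4 Failure without Data Mixing

*Proof of Theorem 4.6.* Write $\mathcal L$ for the loss on $\mathcal D_{last}$. Fix $\theta$ with $\|\theta\|\le1$. Let $f=\mathtt T_\theta(X)$, $V=\mathbb Ef^2$ and $\delta=\|A\|\le\|\theta\|/\lambda$. We prove that

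$$\langle\theta,\nabla\mathcal L\rangle\ge cV-C\lambda^{-2}\|\theta\|^2,\qquad\|\nabla\mathcal L\|^2\le CV+C\lambda^{-2}\|\theta\|^2.\tag{19}$$

Both parts use the identity $\nabla\mathcal L=\frac12\mathbb E[(\tanh(f/2)-y)\nabla f]$.

**We first expand around uniform attention.** For a string with query $q$, let $\bar u$, $\bar A$ and $\overline{uA}$ be the averages of $u_i$, $A_{iq}$ and $u_iA_{iq}$ over its tokens. Put $\pi(t)=\mathtt T_{(u,tW)}(X)$. Then

$$\pi(0)=\bar u,\qquad\pi'(0)=\overline{uA}-\bar u\bar A,\qquad|\pi'|\le C\delta,\qquad|\pi''|\le C\delta^2,$$

and $\langle\theta,\nabla f\rangle=f+\pi'(1)=\bar u+2\pi'(0)+O(\delta^2)$.

Given the length, $y$ is an unbiased sign independent of each single letter, so $\mathbb E[y\bar u]=0$. Since $|f|\le1$, we have $f\tanh(f/2)\ge0.4f^2$. Therefore

$$2\langle\theta,\nabla\mathcal L\rangle\ge0.4V-C\delta\sqrt V-2\big|\mathbb E[y\pi'(0)]\big|-C\delta^2.\tag{20}$$

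**Next, we bound the correlation term.** Let $\mathbb E_L$ denote expectation given length $L$, and let $\nu_L$ be the probability of that length. Then $\nu_L\le2^{L-L_{\max}}$, and $\nu_L=2\nu_{L-1}$ for $L\ge5$.

Write the two scores at position $\ell\ge3$ as $c_\ell\pm v_\ell$, and put $P_L=u_\alpha+u_\beta+\sum_{\ell=3}^Lc_\ell$. Then

$$Q_L^2:=\mathbb E_L\bar u^2=\frac1{L^2}\Big(P_L^2+\sum_{\ell=3}^Lv_\ell^2\Big).$$

For $\ell\ne L-1$, the label is independent of the pair of letters at positions $\ell$ and $L$. So only position $L-1$ contributes to $\mathbb E_L[y\,\overline{uA}]$, and

$$\big|\mathbb E_L[y\pi'(0)]\big|\le\delta\Big(\frac{|c_{L-1}|+|v_{L-1}|}L+Q_L\Big)\le\delta\Big(\frac{|c_{L-1}|}L+2Q_L\Big).$$

For $L\ge6$, we have $|c_{L-1}|=|P_{L-1}-P_{L-2}|\le L(Q_{L-1}+Q_{L-2})$. For $L=4,5$, we use $|c_{L-1}|\le\|u\|$ and $\nu_4+\nu_5\le48/\lambda$. Summing over lengths gives

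$$\big|\mathbb E[y\pi'(0)]\big|\le8\delta\sum_L\nu_LQ_L+\frac{48\delta\|u\|}\lambda\le8\delta\big(\sqrt V+C\delta\big)+\frac{48\|\theta\|^2}{\lambda^2}.$$

With (20) and Young's inequality, this proves the first part of (19).

For the second part, $\nabla_uf$ has norm at most $1$ and is within $C\delta$ of $\frac1L\sum_\ell x_\ell$, which is uncorrelated with $y$. Hence $\|\nabla_u\mathcal L\|\le C(\sqrt V+\delta)$. Also $\|\nabla_W\mathcal L\|\le C\|u\|/\lambda$.

**Finally, we show that GD contracts.** Take the absolute constant $\eta$ small enough that the terms in $V$ below have a nonpositive sum. By (19),

$$\big\|\theta-\eta(\nabla\mathcal L+\kappa\theta)\big\|^2\le\big(1-2\eta\kappa+C\eta\lambda^{-2}+2\eta^2\kappa^2\big)\|\theta\|^2-2c\eta V+C\eta^2V\le(1-\eta\kappa)\|\theta\|^2 .$$

The last step uses $\kappa\lambda^2\ge K_0$. Thus GD stays in the unit ball and converges to $0$. In perturbed GD, the steps of each block at least halve the norm, so the norm never exceeds $2\lambda^{-12}$. ∎

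## C Proofs of Regular Language Recognition Problem

*Proof of Theorem 5.1.* Gate $k$ is predicted from a string of length $k+1$, so we take $L_{\max}=L_0+m+1$. Different gates use different queries.

In both columns of $B$ for position $k+1$, put $b_k$ in row $E_1^{\mathtt a}$, put $b_{kj}$ in row $E_{j+2}^{\mathtt a}$, and put $-b_{kj}$ in row $E_{j+2}^{\mathtt b}$. Then $\mathtt H_B$ equals the argument of the sign in gate $k$, which is a nonzero integer. Since $\|B\|\le dM$, the task has margin $1/(dM)$.

Corollary 4.5 gives $\mathcal L_{\mathcal D}\le\epsilon(\log2)/m$ in polynomially many steps. An example with $y\,\mathtt T_\theta(X)\le0$ has loss at least $\log2$. By a union bound over the gates, with $P$-probability at least $1-\epsilon$ every prefix of the true chain is continued correctly. On this event, induction on $k$ shows that the generated chain is the true chain. ∎

*Proof of Corollaries 5.2 and 5.3.* The AND of two literals $v,v'$ is $\operatorname{sign}(v+v'-1)$. The OR of $r\ge0$ bits is $\operatorname{sign}(v_1+\dots+v_r+r-1)$. Neither argument can vanish, so both circuits are threshold circuits with $M\le2k$. Corollary 5.3 follows directly from Theorem 5.1.

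For Corollary 5.2, apply Theorem 5.1 with $\epsilon=1/(4k)$. Each valid input has probability $1/(2k)$, so all of them are processed correctly. By induction on the letters read, the retained code is always the state of the automaton, and the last token generated records whether that state accepts. ∎
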